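\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\amax}{\overline{a}}
\newcommand{\amin}{\underline{a}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Synchronization of Blind Agents on Lie Groups: A Proof by a First Crossing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Taringoo's theorem on synchronization by extremum seeking on a connected Lie group. We follow a single scalar, the cost along the actual trajectory. If the cost reached a regular level for the first time, a Taylor expansion shows that it would have been higher one dither period earlier, which is impossible. No averaged system is solved, and no Riemannian geometry or stability theorem is needed. Beyond calculus, only Sard's theorem is used. The proof dispenses with the nonresonance conditions on the frequencies and covers costs whose critical points accumulate at the synchronized set. Explicit regions of practical convergence are derived on $SO(3)$ and $SE(3)$.
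\end{abstract}

\section{Introduction}
Agents on a manifold are commonly synchronized by gradient descent on a cost that measures their disagreement, see \cite{sar}. To compute its part of the gradient, an agent must observe its neighbors. Taringoo \cite{tar} showed that on a connected Lie group it is enough to broadcast the value of the cost. Each agent runs an extremum seeking loop, and the main theorem \cite[Theorem 4]{tar} states that small and fast dithers ultimately confine nearly synchronized agents to a prescribed neighborhood of synchronization.

Results of this kind are usually proved in three stages. One shows that a gradient system is asymptotically stable, treats the averaged system as a perturbation of it, and compares averaged solutions with true ones, see \cite{tan,mcn} for Euclidean spaces and \cite{tdnt} for manifolds. In \cite{tar} this requires a Riemannian structure on a quotient manifold, a change of variables by a composition of flows, and a theorem on perturbed systems on manifolds. The first stage also requires the minimum to be an isolated critical point on the quotient, which the hypotheses do not guarantee (Remark \ref{r:crit}). For the same reason, the theorem in its stated generality is not a case of practical stability results such as \cite{mcn}.

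In this paper the three stages are replaced by one inequality for the change of the cost over a dither period (Lemma \ref{l:period}). It is applied once, at the first time the cost would reach a regular value (Theorem \ref{t:main}). No two trajectories are compared, and there is no induction over time intervals. Since the gradient has to be nonzero on one level set only, Sard's theorem supplies all the nondegeneracy we need.

The ingredients have precedents. Lyapunov functions that decrease over time windows were applied to averaging by Aeyels and Peuteman \cite{aey}. Decrease over each dither period is obtained in \cite{gze} from a Volterra series, under growth conditions on the cost. Integration over the preceding period underlies the time-delay approach \cite{fri,li}, where it produces a delay system whose stability is then analyzed. An explicit ultimate bound for the scalar loop is given in \cite{kar}. Closest in spirit is the safety analysis of \cite{wan}, which shows that a level set of a barrier function cannot be crossed; it goes through the three stages and applies an averaging theorem on successive intervals. The use of Sard's theorem for perturbed gradient flows is familiar from stochastic approximation, see \cite{ben}. Our contribution is the combination of the backward window with the first crossing of a regular level, which makes the auxiliary systems unnecessary.

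Section II fixes notation and Section III describes the synchronization problem. Section IV proves the theorem in Subsections A and B, and adds a convergence time in Subsection C. Sections V and VI treat the two examples of \cite{tar}.

\section{Preliminaries}
Smooth means $C^\infty$, and group operations are written as products.

\begin{definition}[\cite{lee}]
Let $g$ be an element of a Lie group and $v$ an element of its Lie algebra. The left translate of $v$ to $g$ is denoted by $gv$. The derivative of a smooth function $f$ along this vector is
\[
(vf)(g)=\frac{d}{ds}f(g\exp sv)\Big|_{s=0}.
\]
\end{definition}
This expression is linear in $v$, and it vanishes for all $v$ exactly when $g$ is a critical point of $f$.

\begin{theorem}[Sard, {\cite[Theorem 6.10]{lee}}]\label{t:sard}
Let $f$ be a smooth real function on a second countable manifold. Then almost every $b\in\R$ is a regular value, i.e.\ $f^{-1}(b)$ contains no critical point of $f$.
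\end{theorem}

\section{Synchronization on Lie groups}
Consider $m\ge2$ agents on a connected Lie group $G$ of dimension $n\ge1$, with identity $e$ and Lie algebra $\mathcal L$. Their joint state is $g=(g_1,\dots,g_m)\in G^m$, and the synchronized states form the diagonal subgroup
\[
G_c=\{g\in G^m: g_1=\dots=g_m\}.
\]
A function on $G^m$ is called \emph{invariant} if it is unchanged by left multiplication by elements of $G_c$.

We describe the orbit space by relative positions, see \cite{sbs}. Put
\[
\pi(g)=(g_1^{-1}g_2,\dots,g_1^{-1}g_m).
\]
The map $g\mapsto(g_1,\pi(g))$ is a diffeomorphism onto $G\times G^{m-1}$, under which $G_c$ acts by translating the first factor. Hence $G^m/G_c$ is identified with $G^{m-1}$, the quotient map is $\pi$, and $\pi(G_c)$ is the point $o=(e,\dots,e)$. An invariant function $f$ equals $\hat f\circ\pi$, where $\hat f(x)=f(e,x)$.

Left and right multiplications commute. Therefore, if $f$ is smooth and invariant, so are $g\mapsto f(g\exp v)$ and $vf$ for every $v\in\mathcal L^m$.

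\section{Extremum seeking for synchronization}
Place a basis of $\mathcal L$ in each factor of $\mathcal L^m$ to obtain a basis $E_1,\dots,E_{mn}$. Assign to $E_k$ an amplitude $a_k>0$ and a frequency $\omega\nu_k>0$, where $\omega>0$ is a common scale, and define the dither
\[
u(\tau)=\sum_k a_k\sin(\nu_k\tau)E_k .
\]
For a cost $J:G^m\to\R$, the algorithm of \cite{tar}, written for all agents at once, is\footnote{The index $k$ stands for the pair $(i,j)$ of \cite{tar}. The demodulating factor is printed there as $\sin(\omega_it)$. We read it as $\sin(\omega_i^jt)$, as in the averaging computation of that paper.}
\begin{equation}\label{e:sys}
\dot g=-J\big(g\exp u(\omega t)\big)\;g\,u(\omega t).
\end{equation}
The following assumption is in force throughout. It is Assumption 1 of \cite{tar} without the conditions on sums and doubles of frequencies.

\begin{assumption}\label{a}
(i) The $\nu_k$ are distinct and rational. (ii) The cost $J$ is smooth and invariant, and attains its minimum $J_*$ exactly on $G_c$.
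\end{assumption}

The next definition specifies how small and how fast the dither should be. Write $\amax=\max_k a_k$ and $\amin=\min_k a_k$.

\begin{definition}
For $0<\epsilon\le1$, the parameters $a_k,\omega$ are \emph{$\epsilon$-admissible} if
\begin{equation}\label{e:adm}
\amax^{6}+\amax^{2}/\omega\le\epsilon\,\amin^{2}.
\end{equation}
\end{definition}
Condition \eqref{e:adm} implies $\amax^4+1/\omega\le\epsilon$, and is equivalent to it for equal amplitudes. Under any fixed bound on $\amax/\amin$, it holds for all sufficiently small amplitudes and all sufficiently large $\omega$. Some restriction on the ratios of the amplitudes is unavoidable (Remark \ref{r:amp}).

\subsection{Averaging of the cost over one period}
Let $T$ be a common period of the functions $\sin(\nu_k\tau)$, and let $\av{\cdot}$ denote the mean in $\tau$ over a period. The system \eqref{e:sys} has period $h=T/\omega$, and $h\le T\epsilon$ for $\epsilon$-admissible parameters. The invariant function
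\[
Q=\frac14\sum_k(E_kJ)^2
\]
vanishes exactly at the critical points of $J$.

\begin{lemma}\label{l:period}
For each compact $K\subset G^m/G_c$ there is $C>0$ such that the following holds for every $\epsilon\in(0,1]$, all $\epsilon$-admissible parameters and every solution of \eqref{e:sys}. While $\pi(g)\in K$, we have $|\frac{d}{dt}J(g(t))|\le C$. If $\pi(g)\in K$ throughout $[t-h,t]$, then
\begin{equation}\label{e:period}
J(g(t-h))\ge J(g(t))+h\,\amin^2\big(Q(g(t))-C\epsilon\big).
\end{equation}
\end{lemma}

\begin{proof}
The function $J(g\exp v)$ and its derivatives, taken in $v$ or along the $E_k$ in $g$, are continuous and invariant. Replacing $g$ by $(e,\pi(g))$ shows that each of them is bounded for $\pi(g)\in K$ and bounded $v$. Since $\amax\le1$, the constants in the $O$-terms below are thus independent of the state, the time, the amplitudes and $\omega$. Put
\begin{align*}
p(g,\tau)&=\sum_k a_k\sin(\nu_k\tau)\,(E_kJ)(g),\\
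F(g,\tau)&=p(g,\tau)\,J(g\exp u(\tau)).
\end{align*}
By \eqref{e:sys}, $\frac{d}{ds}J(g(s))=-F(g(s),\omega s)=O(\amax)$, which proves the first claim.

The derivatives $E_kF$ are $O(\amax)$, and so are the components of $\dot g$ in the basis $gE_k$. Hence $F(g(s),\tau)=F(g(t),\tau)+O(\amax^2h)$ for $s\in[t-h,t]$ and all $\tau$. Setting $\tau=\omega s$ and integrating gives
\begin{equation}\label{e:freeze}
\frac{J(g(t-h))-J(g(t))}{h}=\av{F(g(t),\cdot)}+O(\amax^2/\omega).
\end{equation}

Now fix $g=g(t)$. Taylor's formula for $v\mapsto J(g\exp v)$ yields
\[
J(g\exp u)=J(g)+p+q(u)+r,\qquad r=O(\amax^3),
\]
where $q$ is a quadratic form. As functions of $\tau$, $p$ is odd and $J(g)+q(u)$ is even, so their product has mean zero. Therefore
\begin{equation}\label{e:mean}
\av{F}=\av{p^2+pr}\ge\tfrac12\av{p^2}-\tfrac12\av{r^2}.
\end{equation}
Sines of distinct positive frequencies are orthogonal, so $\frac12\av{p^2}=\frac14\sum_k a_k^2(E_kJ)^2\ge\amin^2Q$. The error terms in \eqref{e:freeze} and \eqref{e:mean} add up to $O(\amax^6+\amax^2/\omega)$, which is $O(\epsilon\amin^2)$ by \eqref{e:adm}. This proves \eqref{e:period}.
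\end{proof}

\subsection{Stability of the closed loop on $G^m/G_c$}
We can now prove the main result. It contains \cite[Theorem 4]{tar}, in which the parameters may depend on the initial state and the trajectory is only required to lie in $U$ eventually.

\begin{theorem}\label{t:main}
Under Assumption \ref{a}, for every neighborhood $U$ of $\pi(G_c)$ in $G^m/G_c$ there are a neighborhood $\hat U$ of $\pi(G_c)$ and an $\epsilon\in(0,1]$ with the following property. For all $\epsilon$-admissible parameters and all $t_0$, every solution of \eqref{e:sys} with $\pi(g(t_0))\in\hat U$ exists and satisfies $\pi(g(t))\in U$ for all $t\ge t_0$.
\end{theorem}

\begin{proof}
Let $K\subset U$ be a closed coordinate ball centered at $o$. Then $\min_{\partial K}\hat J>J_*$, so by Theorem \ref{t:sard} we can choose
\[
J_*<c<b<\min_{\partial K}\hat J
\]
with $b$ a regular value of $J$. On the compact set $\{x\in K:\hat J(x)=b\}$ we have $\hat Q\ge\mu$ for some $\mu>0$. Let
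\[
\hat U=\{x\in K:\hat J(x)<c\},
\]
take $C$ from Lemma \ref{l:period}, and choose $\epsilon$ with $C\epsilon<\mu$ and $CT\epsilon<b-c$.

Let $\pi(g(t_0))\in\hat U$. As long as $J(g)\le b$, the curve $\pi(g)$ cannot meet $\partial K$, so it stays in $K$. Suppose that $J(g)$ reaches $b$, and let $t$ be the first time it does. The cost changes at a rate of at most $C$, so $t-t_0\ge(b-c)/C>h$. Thus \eqref{e:period} applies and gives
\[
J(g(t-h))\ge b+h\,\amin^2(\mu-C\epsilon)>b,
\]
contrary to the choice of $t$. Hence $\pi(g)$ stays in $K\subset U$ as long as the solution exists.

Finally, solutions starting in the compact set $\{e\}\times K$ at times in $[0,h]$ exist for a common positive duration. Since \eqref{e:sys} is periodic and is preserved by left multiplication by $G_c$, the same duration works from any point of $\pi^{-1}(K)$ at any time. The solution therefore exists for all $t\ge t_0$.
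\end{proof}

This completes the proof of the theorem of \cite{tar}. The following remarks translate it to $G^m$ and show that two features of the statement cannot be removed.

\begin{remark}\label{r:dist}
Let $d$ be the distance of a left invariant Riemannian metric on $G^m$. The function $d(\cdot,G_c)$ is continuous and invariant, so for $\eta>0$ the condition $d(g,G_c)<\eta$ defines a neighborhood $U$ of $o$. Theorem \ref{t:main} therefore also gives closeness to $G_c$ in $G^m$. The dithered state $g\exp u$ lies within $\|u\|=O(\amax)$ of $g$.
\end{remark}

\begin{remark}\label{r:crit}
In general $\hat U$ must depend on $U$. Take $G=\R$, $m=2$ and
\[
\hat J(x)=e^{-1/x^2}(2+\sin x^{-4}),\qquad \hat J(0)=0.
\]
Assumption \ref{a}(ii) holds. For $x>0$ the derivative is analytic and has the sign of $x^2(2+\sin x^{-4})-2\cos x^{-4}$, so strict local minima accumulate at $0$. The gradient system is then not asymptotically stable at $o$, and the route through \cite[Theorem 3]{tar} is unavailable. Our proof uses only that $o$ is a strict local minimum, so each of the other minima also traps nearby solutions when $\epsilon$ is small.
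\end{remark}

\begin{remark}\label{r:amp}
Small amplitudes with arbitrary ratios do not suffice; see \cite{mcn} for a related effect of relative amplitudes on averaged equilibria. Take $G=\R^2$, $m=2$, $(x,y)=g_2-g_1$ and
\[
\hat J(x,y)=x^2+x^3+x^4+y^2 .
\]
Give both agents the amplitudes $(\alpha,\delta)$, where $0<\alpha\le1$ and $\delta=\alpha^3/8$. Let the $\nu_k$ be $(7,11)$ for the first agent and $(1,3)$ for the second. Being odd and distinct, they satisfy all the conditions of \cite{tar}. With $\tau=\omega t$, $v=\sin\tau-\sin7\tau$ and $w=\sin3\tau-\sin11\tau$, we have
\[
\dot y=-\delta w\,\hat J(x+\alpha v,y+\delta w).
\]
Odd functions have mean zero, while $\av{wv}=0$, $\av{w^2}=1$ and $\av{wv^3}=-1/8$. The mean of the right side is therefore $\delta^2(1+4x-2y)$, which exceeds $\delta^2/4$ on $U=(-\frac18,\frac18)^2$. As in \eqref{e:freeze}, for large $\omega$ the coordinate $y$ gains at least $h\delta^2/8$ in each period spent in $U$. So no solution remains in $U$, however small $\alpha$ is. Here $\amax^6=64\amin^2$, which shows that the exponent $6$ in \eqref{e:adm} cannot be increased.
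\end{remark}

\subsection{Convergence from a fixed neighborhood on $G^m/G_c$}
If $o$ is an isolated critical point of $\hat J$, as is implicit in the argument of \cite{tar}, one set of initial states serves for every $U$. It suffices to lower the level in the preceding proof as time passes.

\begin{proposition}\label{p:conv}
Let $K$ be a compact neighborhood of $o$ and let $J_*<c<b$. Suppose that $\hat J>b$ on $\partial K$ and that $o$ is the only critical point of $\hat J$ in $\{x\in K:\hat J(x)\le b\}$. Then for every neighborhood $U$ of $o$ there are $\epsilon,L>0$ such that, for $\epsilon$-admissible parameters, every solution with $\pi(g(t_0))\in K$ and $J(g(t_0))\le c$ exists for all $t\ge t_0$ and satisfies
\[
\pi(g(t))\in U\qquad\text{for } t\ge t_0+L/\amin^2 .
\]
\end{proposition}

\begin{proof}
By compactness, there are $\beta\in(J_*,b)$ with $\{x\in K:\hat J(x)\le\beta\}\subset U$, and $\mu>0$ with $\hat Q\ge2\mu$ on $\{x\in K:\beta\le\hat J(x)\le b\}$. Choose $\epsilon\le1$ with $C\epsilon\le\mu$ and $(C+\mu)T\epsilon<b-c$, and put
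\[
B(t)=\max\{\beta,\;b-\mu\amin^2(t-t_0)\}.
\]
While $J(g)\le B$, the curve $\pi(g)$ stays in $K$ and the gap $B-J(g)$ shrinks at a rate of at most $C+\mu$. A first time $t$ with $J(g(t))=B(t)$ would therefore satisfy $t-t_0>h$, and \eqref{e:period} would give
\[
J(g(t-h))\ge B(t)+h\mu\amin^2\ge B(t-h),
\]
a contradiction. So $J(g)<B$ throughout, and the solution exists for all $t\ge t_0$ as before. Take $L=(b-\beta)/\mu$.
\end{proof}

\section{Example on $SO(3)$}
The first example of \cite{tar} has three agents on $SO(3)$ and the cost
\begin{equation}\label{e:so3}
J_R(R_1,R_2,R_3)=\sum_{i<j}\big(3-\operatorname{tr}R_i^TR_j\big).
\end{equation}
We show that $J_R$ has no critical value in $(0,8)$. At a critical point, $\sum_jR_i^TR_j$ is symmetric for each $i$. By invariance we may take $R_1=I$, and then the skew parts of $R_2$ and $R_3$ are opposite.

If these skew parts are nonzero, the rotations have a common axis and can be represented by unit complex numbers $z_1=1$, $z_2\notin\R$ and $z_3$. Their sum $z$ satisfies $\operatorname{Im}(\bar z_iz)=0$ for each $i$. Hence $z=0$ and $J_R=9-|z|^2=9$.

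If the skew parts vanish, the condition for $i=2$ shows that $R_2^TR_3$ is symmetric as well. Each relative rotation is then the identity or a half turn, and contributes $0$ or $4$ to \eqref{e:so3}. Outside $G_c$ at least two pairs differ, so $J_R\ge8$.

Proposition \ref{p:conv} thus applies with $K=SO(3)^2$, whose boundary is empty, and any $0<c<b<8$. Every configuration of cost less than $8$ is synchronized to any prescribed accuracy when $\epsilon$ is small enough. This includes the initial configuration simulated in \cite{tar}, whose cost is about $7.82$.

\section{Example on $SE(3)$}
For three agents $g_j=(R_j,x_j)\in SE(3)$, with rotations $R_j$ and positions $x_j\in\R^3$, the cost used in \cite{tar} is
\[
J(g)=J_R(R_1,R_2,R_3)+\frac12\sum_{i<j}\|x_i-x_j\|^2 .
\]
The two terms depend on separate variables, so a critical point of $J$ is critical for both. The second term is a quadratic form and vanishes at its critical points. Hence $J$ has no critical value in $(0,8)$.

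The translation parts of $\pi(g)$ are $R_1^T(x_j-x_1)$, and their norms are at most $\sqrt{2J(g)}$. Thus $K=\{\hat J\le8\}$ is a compact neighborhood of $o$, with $\hat J=8$ on $\partial K$. Proposition \ref{p:conv} again covers every configuration of cost less than $8$, including the one simulated in \cite{tar}, whose cost is about $3.16$.

\end{document}
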